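# The Regret of One-Pass Iterative Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative ridge regression approximates the LASSO by solving ridge problems whose penalties are recomputed from the current weights. The online algorithms CIRR and OSLOG of Jamil and Bouchachia take one such step per observation, and were claimed to have logarithmic regret. The present paper disproves this claim and finds the correct rate. In every dimension $n\ge2$, for a small enough regularisation parameter and a long enough horizon $T$, we construct bounded data on which every weight stays in $[1/2,3/2]$ and both algorithms have regret $\Omega(nT^{1/3})$. We then confine the weights to a box, and allow $k\le T$ steps per observation with any continuous, positive, non-increasing reweighting rule. For a fixed dimension and rule, we determine the worst-case regret up to constant factors. It is of order $\ln T$ for strongly convex penalties, $\ln T+(T/k)^{1/3}$ for the LASSO with a fixed floor in the reweighting, and $\sqrt T$ for every non-convex penalty in the class.

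*Keywords:* Regression, Iterative reweighting, Online learning, Lower bounds

## 1. Introduction

In online regression a learner receives an input $x_t\in\mathbb R^n$, predicts an outcome $y_t$ and suffers the square loss. Let $L_T(\text{Learner})$ be its cumulative loss over $T$ trials, and $L_T(w)$ the loss of a fixed weight vector $w$. When $\|x_t\|_\infty\le R$ and $|y_t|\le Y$, the Aggregating Algorithm for Regression (AAR) with parameter $a>0$ satisfies [2, 3]

$$L_T(\mathrm{AAR})\le L_T(w)+a\|w\|_2^2+nY^2\ln\left(1+\frac{TR^2}{a}\right)\quad\text{for all }w.\tag{1}$$

Jamil and Bouchachia [1] sought a similar guarantee for $L_1$ regularisation. Their algorithms, Competitive Iterative Ridge Regression (CIRR) and Online Shrinkage via Limit of Gibbs Sampler (OSLOG), recompute the ridge penalty from the latest weights $w_t$ at every trial. Theorems 2 and 4 of [1] state that, if no weight vanishes and $C\le\|w_t\|_1\le P$ throughout, then

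$$L_T(\text{Learner})\le L_T(w_T)+\frac{aP^2}{C}+c\,nY^2\ln\left(\frac1C+\frac{TR^2}{a}\right),\tag{2}$$

with $c=1$ for CIRR and $c=4$ for OSLOG. The tightness of these bounds is left there as an open question.

The answer depends on a lag. One reweighting step does not reach the penalised minimiser, so the weights trail behind it. Slowly oscillating data can turn this lag into regret. In the present paper we:

1. show that (2) is false. For $n\ge2$, $a\le\min\{RY/2,Y^2/(4n)\}$ and large $T$, the unmodified algorithms can have regret $\Omega(n(aY^4T)^{1/3})$ while all weights stay in $[1/2,3/2]$ (Theorem 1).
2. prove a valid replacement. For fixed $n$, the regret is $O(T^{1/3})$ on all bounded data that keep each weight bounded and bounded away from zero (Theorem 2 and Remark 3).
3. determine the order of the worst-case regret for every continuous, positive, non-increasing reweighting rule, with $k\le T$ steps per trial, weights in a box and $n$ fixed (Theorem 3). The floored LASSO rule needs $\Omega(T/\ln^3T)$ steps per trial for logarithmic regret. One step suffices for strongly convex penalties, and further steps do not improve the order for non-convex ones.

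Section 2 discusses related work and Section 3 sets up the problem. Section 4 gives the counterexample, Section 5 the upper bounds and Section 6 the classification. Section 7 concludes.

## 2. Literature review

Replacing $|w_i|$ by a quadratic built from the previous iterate was suggested for the LASSO in [4] and developed in [5]. Hunter and Li [6] treated it as a majorisation-minimisation method, and perturbed the penalty to protect small weights. The same iteration was obtained in [7] as a limit of the Bayesian LASSO Gibbs sampler. On a fixed data set, Beck [8] proved a sublinear convergence rate for a smoothed version. For basis pursuit, Straszak and Vishnoi [9] gave an example on which the unsmoothed iteration misses the optimum.

The online algorithm closest to ours is that of Chouzenoux and Pesquet [10], who take one majorisation-minimisation step per observation for penalised least squares. Mairal [11] studies a general scheme that averages surrogates. Both analyses assume stochastic data.

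On arbitrary data, a single Newton-type step per trial can follow a regularised leader closely enough to keep logarithmic regret [12, 13]. Our upper bounds use the same plan of comparing the iterates with an exact leader. Our lower bounds show that a reweighting step can behave quite differently from a Newton step. We know of no earlier tight regret analysis of online reweighting on arbitrary data. Table 1 gives the comparison.

| Algorithm | Penalty | Regret | Source |
|---|---|---|---|
| AAR | $L_2$ | $O(\ln T)$ | [2, 3] |
| CIRR, OSLOG | $L_1$ | $O(\ln T)$ claimed | [1] |
| CIRR, OSLOG ($n\ge2$, small $a$) | $L_1$ | $\Omega(T^{1/3})$ | Theorem 1 |
| Algorithm 1 | floored $L_p$, $1<p\le2$ | $\Theta(\ln T)$ | Corollary 1 |
| Algorithm 1 | floored $L_1$ | $\Theta(\ln T+(T/k)^{1/3})$ | Corollary 1 |
| Algorithm 1 | floored $L_p$, $0<p<1$ | $\Theta(\sqrt T)$ | Corollary 1 |

Table 1: Worst-case regret in fixed dimension, with $k\le T$ steps per trial.

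## 3. Problem formulation

A sequence is *admissible* if $\|x_t\|_\infty\le R$ and $|y_t|\le Y$ for all $t$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v'Av$. Define

$$\ell_t(w)=(y_t-w'x_t)^2,\qquad L_t=\sum_{s\le t}\ell_s,\qquad S_t=\sum_{s\le t}x_sx_s',\qquad b_t=\sum_{s\le t}y_sx_s.$$

The *original algorithms* of [1] start from $w_0=\mathbf 1$. With $D_w=\operatorname{diag}(|w_1|,\dots,|w_n|)$, they compute

$$A_t=aD_{w_{t-1}}^{-1}+S_t,\qquad w_t=A_t^{-1}b_t.\tag{3}$$

CIRR predicts $x_t'A_t^{-1}b_{t-1}$, and OSLOG predicts $w_{t-1}'x_t$.

The analysis in [1] controls the weights by hypothesis. To obtain statements about all admissible sequences, we build the control into the algorithm. From now on $P$ bounds each coordinate, and $\Theta=[-P,P]^n$. A *rule* is a continuous non-increasing function $\omega:[0,P]\to(0,\infty)$. We put $\Omega_w=\operatorname{diag}(\omega(|w_1|),\dots,\omega(|w_n|))$.

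> **Algorithm 1: Reweighted ridge regression with $k$ steps per trial**
>
> Initialise $w_0\in\Theta$. For $t=1,2,\dots$:
> 1. Read $x_t$.
> 2. In the OSLOG form, predict $w_{t-1}'x_t$. In the CIRR form, predict $\check w_t'x_t$, where $\check w_t$ minimises $L_{t-1}(v)+(v'x_t)^2+v'\Omega_{w_{t-1}}v$ over $\Theta$.
> 3. Read $y_t$ and set $w_{t,0}=w_{t-1}$.
> 4. For $j=1,\dots,k$, let $w_{t,j}$ minimise $L_t(v)+v'\Omega_{w_{t,j-1}}v$ over $\Theta$.
> 5. Set $w_t=w_{t,k}$.

The *LASSO rule* with floor $C\in(0,P)$ is $\omega(v)=a/\max\{v,C\}$. With this rule, $k=1$ and $w_0=\mathbf 1$, Algorithm 1 reproduces the weights (3) as long as these satisfy $C\le|w_{t,i}|\le P$.

Each rule defines a penalty $\psi$ and an objective $F_t$:

$$m(v)=v\,\omega(|v|),\qquad \psi(w)=2\sum_{i=1}^n\int_0^{w_i}m(v)\,dv,\qquad F_t=L_t+\psi.$$

The penalty is convex exactly when $m$ is non-decreasing. We use the constants

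$$\bar\omega=\omega(0),\qquad \underline\omega=\omega(P),\qquad \kappa=\bar\omega/\underline\omega,\qquad \Gamma=\bar\omega P^2,\qquad E=Y+nRP.$$

On $\Theta$ we have $0\le\psi\le n\Gamma$ and $|y_t-w'x_t|\le E$.

The regret is $\mathcal R_T=L_T(\text{Learner})-\min_\Theta L_T$. Its supremum over admissible sequences is $\mathcal R^*(T,k)$. We will express it through

$$\nu(\lambda)=\max_{0\le u\le v\le P}\{\lambda(v-u)-m(v)+m(u)\},\qquad 
\rho(T,k)=\inf_{\lambda>0}\left\{\frac1{k\lambda}+\nu(\lambda)\sqrt{\frac T\lambda}\right\}.\tag{4}$$

Thus $\nu(\lambda)$ measures how far $m$ is from having slope at least $\lambda$ everywhere.

Finally, set

$$H(\lambda)=\sum_{t\le T}x_t'(S_t+\lambda\mathbf I)^{-1}x_t,\qquad l(\lambda)=1+\ln\left(1+\frac{TR^2}{\lambda}\right).$$

We use the trivial bound $H(\lambda)\le\operatorname{tr}S_T/\lambda$ and the standard log-determinant bound $H(\lambda)\le n\,l(\lambda)$ [14, Section 11.7].

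## 4. Lower bound for CIRR and OSLOG

This section is arranged as follows.

- Lemma 1 shows that movement of the weights is paid for in regret.
- Lemma 2 shows that Nature can make the weights follow any positive path.
- Theorem 1 chooses a path that moves far while keeping the data admissible.

Let $\Delta_{t,j}=w_{t,j}-w_{t,j-1}$ and $A_{t,j}=S_t+\Omega_{w_{t,j-1}}$. Define the descent at trial $t$ and the total descent by

$$\delta_t=F_t(w_{t-1})-F_t(w_t),\qquad W=\sum_{t\le T}\delta_t.$$

**Lemma 1.** *For Algorithm 1 on an admissible sequence, every step is non-increasing for $F_t$, and*

$$\delta_t\ge\sum_{j=1}^k\|\Delta_{t,j}\|_{A_{t,j}}^2\ge\underline\omega\sum_{j=1}^k\|\Delta_{t,j}\|^2,\tag{5}$$

$$L_T(\mathrm{OSLOG})=L_T(w_T)+W+\psi(w_T)-\psi(w_0),\tag{6}$$

$$|L_T(\mathrm{CIRR})-L_T(\mathrm{OSLOG})|\le2E^2H(\underline\omega)+2E\sqrt{H(\underline\omega)W}.\tag{7}$$

*In particular, $\mathcal R_T(\mathrm{OSLOG})\ge W-n\Gamma$.*

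*Proof.* Inequality (5) is the usual majorisation argument [6]. The function $\psi(w)=\sum_i\int_0^{w_i^2}\omega(\sqrt s)\,ds$ is concave in the variables $w_i^2$. Hence $F_t(w)-F_t(v)\ge Q(w)-Q(v)$, where $Q(v)=L_t(v)+v'\Omega_wv$. If $v$ minimises $Q$ over $\Theta$, then $Q(w)-Q(v)\ge\|w-v\|_{S_t+\Omega_w}^2$. Summing over the steps gives (5).

For (6), sum the identity $\delta_t=\ell_t(w_{t-1})+F_{t-1}(w_{t-1})-F_t(w_t)$.

For (7), put $h=x_t'A_{t,1}^{-1}x_t\le x_t'(S_t+\underline\omega\mathbf I)^{-1}x_t$. Adding the optimality conditions for $w_{t,1}$ and $\check w_t$ gives

$$\|w_{t,1}-\check w_t\|_{A_{t,1}}^2\le y_tx_t'(w_{t,1}-\check w_t).$$

By Cauchy–Schwarz, $|x_t'(w_{t,1}-\check w_t)|\le Yh$. By (5), $|x_t'\Delta_{t,1}|\le\sqrt{h\delta_t}$. The two predictions therefore differ by at most $Yh+\sqrt{h\delta_t}$, and their losses by at most $2E$ times this. Summing and applying Cauchy–Schwarz gives (7). □

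**Lemma 2.** *Let $w_0=\mathbf 1,w_1,\dots,w_T$ have positive coordinates, and let $e>0$. Put $z_0=0$ and $z_t=D_{w_{t-1}}^{-1}w_t$. On the data defined recursively by*

$$x_t=\frac{S_{t-1}(w_t-w_{t-1})+a(z_t-z_{t-1})}{e},\qquad y_t=e+w_t'x_t,\tag{8}$$

*the original algorithms have exactly the weights $w_1,\dots,w_T$.*

*Proof.* We show that $b_t=S_tw_t+az_t=A_tw_t$. The first equality holds at $t=0$, and by induction

$$b_t=S_{t-1}w_{t-1}+az_{t-1}+ex_t+x_tx_t'w_t=S_tw_t+az_t.\qquad\square$$

**Theorem 1.** *Let $n\ge2$ and $0<a\le\min\{RY/2,\,Y^2/(4n)\}$. Put $\theta=(2400\,aT/Y^2)^{1/3}$, and let $T$ be large enough that $\theta\ge8$ and $T\ge5n\theta$. There is an admissible sequence on which the original algorithms satisfy*

$$w_T=\mathbf 1,\qquad \|w_t\|_1=n,\qquad \tfrac12\le w_{t,i}\le\tfrac32\quad\text{for all }t,i,$$

*and*

$$L_T(\mathrm{OSLOG})\ge L_T(w_T)+\frac{n\,(aY^4T)^{1/3}}{1700},\qquad L_T(\mathrm{CIRR})\ge L_T(\mathrm{OSLOG})-nY^2.$$

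*Proof.* Let $e=Y/2$, and let $\tau$ be the least even integer with $\tau\ge\theta$. Then $\tau\le5\theta/4$ and $T\ge4n\tau$.

**The path.** Let $q$ be the largest power of two not exceeding $n$, so that $q\ge n/2$ and $q-1\ge n/3$. Let $\chi_0,\dots,\chi_{q-1}\in\mathbb R^n$ be the rows of a $q\times q$ Hadamard matrix, padded with zeros, where $\chi_0$ is the row of ones. Put

$$M=\left\lfloor\frac{T-1}{q-1}\right\rfloor,\qquad J=\left\lfloor\frac{M-1}{\tau}\right\rfloor,\qquad
\beta(s)=\begin{cases}\frac12\sin^2(\pi s/\tau),&0\le s\le J\tau,\\0,&\text{otherwise.}\end{cases}$$

Set $w_1=\mathbf 1$. After trial 1, run $q-1$ phases of $M$ trials each. At the $s$-th trial of phase $j$, set

$$w_t=\mathbf 1+\beta(s)\chi_j.$$

In any remaining trials set $w_t=\mathbf 1$. This path has the stated properties, because $\chi_j\perp\mathbf 1$ for $j\ge1$.

Define the data by (8). Then $x_1=(a/e)\mathbf 1$. Since $\beta(M-1)=\beta(M)=0$, we have $w_t=z_t=\mathbf 1$ at the end of each phase, as well as at $t=1$. The trials after the last phase have $x_t=0$.

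**Admissibility.** The first and second differences of $\beta$ are at most $\pi/(2\tau)$ and $\pi^2/\tau^2$ in absolute value. In phase $j$,

$$z_{t,i}=1+\frac{\chi_{j,i}\,(\beta(s)-\beta(s-1))}{1+\chi_{j,i}\,\beta(s-1)}.$$

The denominators are at least $1/2$, so

$$\|z_t-z_{t-1}\|_\infty\le\frac{2\pi^2}{\tau^2}+4\left(\frac{\pi}{2\tau}\right)^2\le\frac{30}{\tau^2}.$$

Moreover, $z_t-z_{t-1}$ lies in $V_j=\operatorname{span}(\chi_0,\chi_j)$. Indeed, it vanishes outside the first $q$ coordinates, and its $i$-th coordinate depends only on $\chi_{j,i}$.

Let $\xi=60a/(e\tau^2)$. The choice of $\tau$ gives

$$T\xi/\tau\le e/10,\qquad \xi\le a/e.\tag{9}$$

We claim that every input of phase $j$ lies in $V_j$ and satisfies $\|x_t\|_\infty\le\xi$. We argue by induction on $t$. The vector $\chi_j$ is orthogonal to $x_1$ and to the inputs of earlier phases. So $S_{t-1}\chi_j$ is the sum of $(x_r'\chi_j)x_r$ over the earlier trials $r$ of phase $j$. It lies in $V_j$, and

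$$\|S_{t-1}\chi_j\|_\infty\le Mn\xi^2\le3T\xi^2.$$

By (8) and (9), $x_t\in V_j$ and

$$\|x_t\|_\infty\le\frac1e\left(\frac{5T\xi^2}{\tau}+\frac{30a}{\tau^2}\right)\le\frac\xi2+\frac\xi2.$$

This proves the claim. Thus every input has $\|x_t\|_\infty\le2a/Y\le R$. Also $|w_t'x_t|\le2an/Y\le e$, so $0\le y_t\le Y$.

**The loss of OSLOG.** On these data OSLOG coincides with Algorithm 1 for the LASSO rule with $C=1/2$, $P=3/2$ and $k=1$. As $w_T=w_0$, Lemma 1 gives

$$L_T(\mathrm{OSLOG})-L_T(w_T)=W\ge\frac{2a}3\sum_t\|w_t-w_{t-1}\|^2.$$

In each period the absolute increments of $\beta$ sum to $1$, so their squares sum to at least $1/\tau$. There are $(q-1)J$ periods, and

$$(q-1)J\tau\ge(q-1)(M-\tau)\ge T-(q-1)(\tau+1)\ge T/2.$$

Since $\|\chi_j\|^2=q\ge n/2$,

$$W\ge\frac{anT}{6\tau^2}\ge\frac{8anT}{75\,\theta^2}\ge\frac{n\,(aY^4T)^{1/3}}{1700}.$$

**The loss of CIRR.** The residual of CIRR is $e+y_tx_t'A_t^{-1}x_t\ge e$. The residual of OSLOG is $e+\varepsilon_t$, where $\varepsilon_t=x_t'(w_t-w_{t-1})$ satisfies $|\varepsilon_t|\le2n\xi/\tau\le e$. By (9),

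$$L_T(\mathrm{OSLOG})-L_T(\mathrm{CIRR})\le3e\sum_t|\varepsilon_t|\le\frac{6neT\xi}{\tau}\le nY^2.\qquad\square$$

**Remark 1.** The sequence satisfies the hypotheses of (2) with both bounds on $\|w_t\|_1$ equal to $n$. So (2) fails for large $T$, whatever the constant $c$. On the same sequence, (1) shows that AAR has logarithmic regret against $w_T$. The proof of (2) in [1] treats the change in $A_t$ as the rank-one matrix $x_tx_t'$, and so omits the term $a(D_{w_{t-1}}^{-1}-D_{w_{t-2}}^{-1})$.

**Remark 2.** The condition on $a$ is necessary up to a factor of four. We always have $w_1=y_1x_1/(a+\|x_1\|^2)$, so $\|w_1\|_\infty\le RY/a$ and $\|w_1\|\le Y/(2\sqrt a)$. Hence the inequalities $|w_{1,i}|\ge1/2$ force $a\le\min\{2RY,Y^2/n\}$.

## 5. Upper bounds

We compare Algorithm 1 with the exact minimiser for a nearby strongly convex penalty. That minimiser is used only in the analysis.

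- Lemma 3 bounds the sensitivity of the minimiser to new observations.
- Lemma 4 bounds the regret in terms of the residuals left by the reweighting steps.
- Theorem 2 bounds those residuals by the total descent, and closes the argument with Lemma 1.

Fix $\lambda>0$. Write $B_t=S_t+\lambda\mathbf I$, $h_t=x_t'B_t^{-1}x_t$ and $N(\lambda)=\min\{2^n,l(\lambda)\}$. A *reduced inverse* of $B_t$ is the inverse of a principal submatrix of $B_t+\Lambda$, padded with zeros to size $n\times n$, where $\Lambda$ is diagonal and non-negative. The zero matrix is included.

**Lemma 3.** *If $K_t$ is a reduced inverse of $B_t$ for each $t$, then $0\le x_t'K_tx_t\le h_t$ and*

$$\sum_{t\le T}\|K_tx_t\|^2\le\frac{nN(\lambda)}{\lambda}.$$

*Proof.* The number $x'K_tx$ is the maximum of $2x'z-z'(B_t+\Lambda)z$ over a coordinate subspace. Hence $0\preceq K_t\preceq B_t^{-1}\preceq\mathbf I/\lambda$. It follows that $\|K_tx_t\|^2\le h_t/\lambda$, and the sum is at most $n\,l(\lambda)/\lambda$.

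For the other bound we use an observation of Leamer and Chamberlain [15]: a diagonal ridge estimate is an average of subset estimates. Fix a retained index $i$. Let $K^0$ be obtained from $K_t$ by setting $\Lambda_{ii}=0$, and $K^\infty$ by deleting the index $i$. The Sherman–Morrison formula gives

$$K_t=(1-\alpha)K^0+\alpha K^\infty,\qquad \alpha=\frac{\Lambda_{ii}K^0_{ii}}{1+\Lambda_{ii}K^0_{ii}}\in[0,1).$$

Repeating this for each index shows that $K_t$ is a convex combination of the $2^n$ padded inverses $K_{t,U}$ of principal submatrices of $B_t$, where $U\subseteq\{1,\dots,n\}$. For fixed $U$, Sherman–Morrison also gives

$$\operatorname{tr}K_{t-1,U}-\operatorname{tr}K_{t,U}=(1+x_t'K_{t-1,U}x_t)\,\|K_{t,U}x_t\|^2\ge\|K_{t,U}x_t\|^2.$$

Summing over $t$ and $U$ gives the bound $2^nn/\lambda$. □

**Lemma 4.** *Let $0<\lambda\le\bar\omega$. Let $\tilde m$ be continuous and odd on $[-P,P]$, with $\tilde m(v)-\lambda v$ non-decreasing and $\tilde m(v)\le\bar\omega v$ for $v\ge0$. For each $t$ choose $j_t\in\{1,\dots,k\}$ and put*

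$$v_t=w_{t,j_t},\qquad \tilde g_t=\tilde m(v_t)-\Omega_{w_{t,j_t-1}}v_t,$$

*where $\tilde m$ acts coordinatewise. Then, with $H=H(\lambda)$ and $N=N(\lambda)$,*

$$\mathcal R_T(\mathrm{OSLOG})\le n\Gamma+E^2+6E^2H+2E\Big(H\sum_t\|v_t-w_t\|_{B_t}^2\Big)^{1/2}+2E\Big(\frac{nN}{\lambda}\sum_t\|\tilde g_t\|^2\Big)^{1/2}.$$

*Proof.* Let $\tilde\psi$ be the penalty built from $\tilde m$, so that $0\le\tilde\psi\le n\Gamma$. Let $u_t$ minimise $L_t+\tilde\psi$ over $\Theta$. The minimum increases by at least $\ell_t(u_t)$ at trial $t$, and it starts at zero. Therefore

$$\sum_t\ell_t(u_t)\le\min_\Theta L_T+n\Gamma.\tag{10}$$

Fix $t\ge2$, and abbreviate $v=v_{t-1}$, $w=w_{t-1}$ and $x=x_t$. There are outward normal vectors $\zeta$ and $\zeta^*$ to $\Theta$, at $v$ and $u_t$ respectively, such that

$$S_{t-1}v-b_{t-1}+\tilde m(v)+\zeta=\tilde g_{t-1},\qquad S_tu_t-b_t+\tilde m(u_t)+\zeta^*=0.$$

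Subtracting,

$$S_t(u_t-v)+\big[\tilde m(u_t)-\tilde m(v)+\zeta^*-\zeta\big]=x(y_t-v'x)-\tilde g_{t-1}.$$

Since $\Theta$ is a box, $(\zeta_i^*-\zeta_i)(u_{t,i}-v_i)\ge0$ for each $i$. So wherever $u_{t,i}\ne v_i$, the $i$-th coordinate of the bracket equals $(\lambda+\Lambda_{ii})(u_{t,i}-v_i)$ for some $\Lambda_{ii}\ge0$. Restricting the equation to these coordinates gives

$$u_t-v=K_t\big(x(y_t-v'x)-\tilde g_{t-1}\big)$$

for a reduced inverse $K_t$ of $B_t$. Thus

$$|x'(u_t-v)|\le Eh_t+\|K_tx\|\,\|\tilde g_{t-1}\|.$$

Next, $|x'(v-w)|\le2E$ and $x'B_{t-1}^{-1}x=h_t/(1-h_t)$. Splitting $|x'(v-w)|$ in the proportions $h_t$ and $1-h_t$ gives

$$|x'(v-w)|\le2Eh_t+\sqrt{h_t}\,\|v-w\|_{B_{t-1}}.$$

Finally, $\ell_t(w)-\ell_t(u_t)\le2E|x'(u_t-w)|$. Sum this over $t\ge2$, and use $\ell_1(w_0)\le E^2$, inequality (10), Cauchy–Schwarz and Lemma 3. □

**Theorem 2.** *There is an absolute constant $c$ for which both forms of Algorithm 1 satisfy the following, for all $n,T,k$ and all admissible sequences.*

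*(a) For every rule,*

$$\mathcal R_T\le cn\left\{\Gamma+E^2l(\underline\omega)+E\sqrt{N(\bar\omega)\,\Gamma\,T}\right\}.$$

*(b) If the penalty is convex, then for every $0<\lambda\le\underline\omega/k$,*

$$\mathcal R_T\le cn\left\{\Gamma+\sqrt\kappa\,E^2l(\lambda)+\frac{N(\lambda)E^2\bar\omega}{k\lambda}+E\,\nu(\lambda)\sqrt{\frac{N(\lambda)T}{\lambda}}\right\}.$$

*Proof.* Let $Z=\mathcal R_T(\mathrm{OSLOG})+n\Gamma$. Lemma 1 gives $0\le W\le Z$ and $\mathcal R_T(\mathrm{CIRR})\le2Z+3E^2H(\underline\omega)$. So it is enough to bound $Z$.

(a) Apply Lemma 4 with $\lambda=\bar\omega$, $\tilde m(v)=\bar\omega v$ and $j_t=k$. Then $v_t=w_t$ and $\|\tilde g_t\|_\infty\le\bar\omega P$, which gives the bound.

(b) For distinct $u,v\in[0,P]$, the quantity

$$m(v)-m(u)-\omega(u)(v-u)=v(\omega(v)-\omega(u))$$

is zero or has the sign opposite to $v-u$. As $m$ is non-decreasing,

$$0\le\frac{m(v)-m(u)}{v-u}\le\omega(u),\qquad\text{and hence}\qquad v\,|\omega(v)-\omega(u)|\le\omega(u)|v-u|.\tag{11}$$

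Put $g_{t,j}=m(w_{t,j})-\Omega_{w_{t,j-1}}w_{t,j}$. Applying (11) to the absolute values of the coordinates gives $\|g_{t,j}\|^2\le\bar\omega\|\Delta_{t,j}\|_{A_{t,j}}^2$. By (5), we can choose $j_t$ so that $g_t=g_{t,j_t}$ satisfies

$$\|g_t\|^2\le\bar\omega\,\delta_t/k.$$

Inequality (5) and Cauchy–Schwarz also give $\|w_t-v_t\|^2\le k\delta_t/\underline\omega$.

The gradient of $F_t$ at $v_t$ is $2(g_t-\zeta)$ for an outward normal vector $\zeta$. By convexity of $\psi$,

$$0\ge F_t(w_t)-F_t(v_t)\ge2g_t'(w_t-v_t)+\|w_t-v_t\|_{S_t}^2.$$

Therefore $\|w_t-v_t\|_{S_t}^2\le2\sqrt\kappa\,\delta_t$. Since $\lambda\le\underline\omega/k$, we obtain $\|w_t-v_t\|_{B_t}^2\le3\sqrt\kappa\,\delta_t$.

For $v\in[0,P]$ define

$$\tilde m(v)=\max_{0\le u\le v}\{m(u)+\lambda(v-u)\},$$

and extend $\tilde m$ as an odd function. It meets the conditions of Lemma 4, and $|\tilde m-m|\le\nu(\lambda)$. Hence $\|\tilde g_t\|\le\|g_t\|+\nu(\lambda)\sqrt n$. Lemma 4 and $W\le Z$ now give

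$$Z\le2n\Gamma+E^2+6E^2H+2E\sqrt{3\sqrt\kappa\,HZ}+2E\sqrt{\frac{nN\bar\omega Z}{k\lambda}}+2nE\,\nu(\lambda)\sqrt{\frac{NT}{\lambda}}.$$

Apply $2\sqrt{XZ}\le4X+Z/4$ to the two square roots that contain $Z$. Rearranging,

$$Z\le4n\Gamma+2E^2+36\sqrt\kappa\,E^2H+\frac{8nNE^2\bar\omega}{k\lambda}+4nE\,\nu(\lambda)\sqrt{\frac{NT}{\lambda}}.\qquad\square$$

**Remark 3.** Theorem 2 covers the original algorithms on every admissible sequence for which $C\le|w_{t,i}|\le P$ for all $t\ge0$ and all $i$. For OSLOG this is immediate. The original CIRR prediction is within $Yh\le Y$ of $w_t'x_t$, so the proof of (7) applies with the factors $2$ replaced by $3$.

For the LASSO rule, $\nu(\lambda)\le\lambda P$. Taking $\lambda$ of order $T^{-1/3}$ gives regret $O(T^{1/3})$ when the other parameters are fixed.

The dependence on those parameters in Theorem 1 is also nearly tight. Its sequence is admissible with $R=2a/Y$, and has $C=1/2$ and $P=3/2$. For these values $E\le2Y$. If $aT/Y^2\ge4$, the choice $\lambda=(a^2Y^2/T)^{1/3}$ gives

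$$\mathcal R_T=O\!\left(\min\{2^n,\ln(aT/Y^2)\}\cdot n\,(aY^4T)^{1/3}\right)$$

with an absolute constant.

## 6. Classification of reweighting rules

We now show that Theorem 2 has the right order in $T$ and $k$ for every rule. In this section $n,R,Y,P$ and $\omega$ are fixed. Constants may depend on them, but not on $T$ or $k$.

- Lemma 5 forces logarithmic regret for every rule.
- Lemma 6 exploits the flat parts of $m$ when the penalty is convex.
- Lemma 7 exploits a decreasing part of $m$ when it is not.
- Theorem 3 and Corollary 1 give the classification.

All three constructions use only the first input coordinate. The other weights vanish after the first step, so we write $x_t,S_t,b_t,w_t$ as scalars. When $b_t\ge0$, a step is the map

$$w\mapsto\min\left\{P,\ \frac{b_t}{S_t+\omega(|w|)}\right\}.\tag{12}$$

**Lemma 5.** *For both forms of Algorithm 1, $\mathcal R^*(T,k)\ge Y_0^2\ln T-O(1)$, where $Y_0=\min\{Y,RP\}$.*

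*Proof.* Take $x_t=R$ and $y_t=(-1)^{t+1}Y_0$. At odd trials $t\ge3$ we have $b_{t-1}=0$, and both forms predict $0$. At even trials $b_{t-1}=RY_0$, and both predict at least $Y_0/(t+\bar\omega/R^2)$, while the outcome is $-Y_0$. Such a trial costs at least $2Y_0^2/(t+\bar\omega/R^2)$ more than predicting zero. Summing over even $t$ gives the claim. □

Suppose that the penalty is convex. Then $\nu$ is convex, $\nu(0)=0$ and

$$\lambda P-m(P)\le\nu(\lambda)\le\lambda P.$$

In particular, $\nu(\lambda)/\lambda$ is non-decreasing. So the two terms defining $\rho$ in (4) are monotone in opposite directions, and they agree at a unique $\lambda_*>0$. Call their common value $\sigma$:

$$\sigma=\frac1{k\lambda_*}=\nu(\lambda_*)\sqrt{\frac T{\lambda_*}},\qquad \sigma\le\rho(T,k)\le2\sigma.\tag{13}$$

**Lemma 6.** *Let the penalty be convex. There are constants $\sigma_0,c>0$ such that, whenever $\sigma\ge\sigma_0$, some admissible sequence has $W\ge c\sigma$ and $S_T\le2$.*

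*Proof.* Write $\lambda=\lambda_*$ and $\nu=\nu(\lambda_*)>0$. We take $\sigma_0\ge1$ large, so that $\lambda\le1/\sigma_0$ is small.

**A flat interval.** An interval attaining the maximum in (4) has length at least $\nu/\lambda$, and $m$ has average slope at most $\lambda$ on it. Halve it repeatedly, each time keeping a half with average slope at most $\lambda$. This yields an interval $[u,v]$ of length $d\in[\nu/(2\lambda),\nu/\lambda]$. By (13),

$$m(v)-m(u)\le\lambda d,\qquad \sigma^2/4\le T\lambda d^2\le\sigma^2.\tag{14}$$

In particular, $T\lambda\ge\sigma^2/(4P^2)$ and $T\ge\sigma^3/(4P^2)$.

Put $e=Y/2$, $\gamma=\max\{1,\bar\omega,6/e\}$ and $\tau=\lceil\gamma\sigma\rceil\le2\gamma\sigma$. For large $\sigma_0$ we have $T\ge20\tau$.

**The data.** The function $f(s)=m(s)+\lambda s$ is continuous and strictly increasing on $[0,P]$. We define targets $p_t\in[0,P]$ as follows.

- Start with $p_1=0$. Over the next $\lfloor T/2\rfloor$ trials, raise $f(p_t)$ to $f(u)$ in equal increments.
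- Then run as many cycles of $4\tau$ trials as fit. A cycle raises $f(p_t)$ to $f(v)$ in $\tau$ equal increments and holds it for $\tau$ trials. It then lowers $f(p_t)$ to $f(u)$ in $\tau$ equal increments and holds it for $\tau$ trials.
- In any remaining trials keep $p_t=u$.

There are at least $T/(16\tau)$ cycles. Set $x_1=\sqrt\lambda$ and $y_1=0$. For $t\ge2$ set

$$x_t=\frac{m(p_t)-m(p_{t-1})+S_{t-1}(p_t-p_{t-1})}{e},\qquad y_t=e+p_tx_t.$$

As in Lemma 2, induction gives $b_t=m(p_t)+S_tp_t\ge0$.

As long as $S_{t-1}\le2\lambda$, we have $|x_t|\le2|f(p_t)-f(p_{t-1})|/e$. The initial rise therefore adds at most $12(m(P)+P)^2/(e^2T)$ to $S_t$. This is at most $\lambda/2$ for large $\sigma_0$, because $T\lambda\ge\sigma_0^2/(4P^2)$. By (14), the cycles add at most

$$T\left(\frac{4\lambda d}{e\tau}\right)^2\le\frac{16\lambda}{e^2\gamma^2}\le\frac\lambda2.$$

By induction, $\lambda\le S_t\le2\lambda$ and $|x_t|\le\sqrt\lambda$ for all $t\ge1$. The data are thus admissible for large $\sigma_0$.

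**The movement.** All iterates lie in $[0,P]$. For $w\in[0,P]$,

$$\frac{b_t}{S_t+\omega(w)}-w=\frac{S_t(p_t-w)+m(p_t)-m(w)}{S_t+\omega(w)}.$$

By (11), this equals $\alpha(p_t-w)$ for some $\alpha\in[\lambda/(\lambda+\bar\omega),1]$. So each step moves towards the target without passing it. A holding stage has $k\tau$ steps, and multiplies the distance to the target by at most

$$(1+\lambda/\bar\omega)^{-k\tau}\le(1+\gamma/\bar\omega)^{-1}\le\tfrac12.$$

Consider one cycle. Let $w^+$ and $w^-$ be the weights at the start of its two holding stages, and let $s$ be the total distance travelled during the cycle. Then

$$s\ge\tfrac12\big(|w^+-v|+|w^--u|\big),\qquad s\ge|w^+-w^-|.$$

The triangle inequality gives $d\le3s$. The cycle has $4k\tau$ steps, so by (5) and Cauchy–Schwarz it contributes at least $\underline\omega d^2/(36k\tau)$ to $W$. Finally, (13) and (14) give $Td^2\ge k\sigma^3/4$. Hence

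$$W\ge\frac{\underline\omega\,Td^2}{576\,k\tau^2}\ge\frac{\underline\omega\,\sigma}{9216\,\gamma^2}.\qquad\square$$

**Lemma 7.** *Let the penalty be non-convex. For all large $T$ and every $k$, some admissible sequence has $W=\Omega(\sqrt T)$ and $S_T=O(1)$.*

*Proof.* By continuity there are $0<u<v<P$ with $m(u)>m(v)$. Put $\varepsilon=(m(u)-m(v))/3$. Choose $\eta\in(0,v-u)$ such that $m\le m(u)-2\varepsilon$ on $[v-\eta,v]$. Set

$$\bar b=P\bar\omega+\varepsilon,\qquad \tau=\left\lceil\frac{\bar b}{Y}\sqrt{\frac{PT}{\varepsilon}}\right\rceil.$$

Take $y_t=Y$ and $x_t=\pm\bar b/(Y\tau)$. The sign starts positive and changes every $\tau$ trials. These data are admissible for large $T$, and $S_T\le\varepsilon/P$.

The value $b_t$ rises from $0$ to $\bar b$ and falls back repeatedly. By (12), $w_t=0$ when $b_t=0$, and $w_t=P$ when $b_t=\bar b$. So the weight travels from $0$ to $P$ in every complete rising block after the first. Fix such a block.

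Its first step ending above $u$ starts from some $w\le u$. Since $\omega(w)\ge\omega(u)$, (12) gives $b_t>u\,\omega(u)=m(u)$. This inequality persists for the rest of the block.

Now take the first step ending above $v$, and let $w\le v$ be its starting point. If $w<v-\eta$, the step has length at least $\eta$. Otherwise

$$b_t-S_tw-m(w)\ge\varepsilon,\qquad S_t+\omega(w)\le\bar b/P,$$

and the step has length at least $\min\{P-v,\ \varepsilon P/\bar b\}$. By (5), the block contributes at least a positive constant to $W$. There are $\Omega(\sqrt T)$ such blocks. □

**Theorem 3.** *Fix $n,R,Y,P$ and a rule $\omega$. There are constants $c_1,c_2,T_0>0$ such that, for both forms of Algorithm 1, every $w_0\in\Theta$, all $T\ge T_0$ and all $1\le k\le T$,*

$$c_1\big(\ln T+\rho(T,k)\big)\le\mathcal R^*(T,k)\le c_2\big(\ln T+\rho(T,k)\big).$$

*Proof.* Suppose first that the penalty is non-convex. Then $\nu(0)>0$ and $\nu(\lambda)\ge\max\{\nu(0),\lambda P-m(P)\}$. So $\nu(\lambda)/\sqrt\lambda$ is bounded away from zero. Taking $\lambda=1$ for the opposite inequality, we get $\rho(T,k)=\Theta(\sqrt T)$. The upper bound is then Theorem 2(a).

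If the penalty is convex, apply Theorem 2(b) with $\lambda=\min\{\lambda_*,\underline\omega/k\}$. By (13),

$$\frac1{k\lambda}\le\sigma+\frac1{\underline\omega},\qquad \nu(\lambda)\sqrt{\frac T\lambda}\le\sigma.$$

Since $\nu(\lambda_*)\le\lambda_*P$, we have $\lambda_*\ge(k^2TP^2)^{-1/3}$. As $k\le T$, this gives $l(\lambda)=O(\ln T)$. Together with $N(\lambda)\le2^n$, the upper bound follows.

For the lower bound, Lemma 1 shows that both forms satisfy

$$\mathcal R_T\ge W/2-n\Gamma-4E^2H(\underline\omega).$$

On the sequences of Lemmas 6 and 7, $H(\underline\omega)\le S_T/\underline\omega=O(1)$. Hence $\mathcal R^*(T,k)\ge c\,\rho(T,k)-O(1)$ for some $c>0$. In the remaining convex case $\sigma<\sigma_0$, the quantity $\rho$ is bounded and this inequality follows from Lemma 5. Averaging it with the bound of Lemma 5 proves the claim for large $T$. □

**Corollary 1.** *In the setting of Theorem 3, the following hold.*

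1. *If $\psi$ is strongly convex on $\Theta$, then $\mathcal R^*(T,k)=\Theta(\ln T)$.*
2. *For the LASSO rule, $\mathcal R^*(T,k)=\Theta(\ln T+(T/k)^{1/3})$. No convex penalty has regret of larger order.*
3. *If $\psi$ is non-convex, then $\mathcal R^*(T,k)=\Theta(\sqrt T)$.*
4. *For each $\alpha\in(0,1/3)$, some rule has $\mathcal R^*(T,1)=\Theta(T^\alpha)$.*

*Proof.* In case 1, $\nu(\lambda)=0$ for some $\lambda>0$, so $\rho=O(1)$.

In case 2, $m$ is constant on $[C,P]$, so $\nu(\lambda)\ge\lambda(P-C)$. Every convex penalty has $\nu(\lambda)\le\lambda P$. Both statements follow because $\inf_\lambda\{1/(k\lambda)+\sqrt{\lambda T}\}$ is of order $(T/k)^{1/3}$.

Case 3 follows from the estimate $\rho=\Theta(\sqrt T)$ in the proof of Theorem 3.

For case 4, take $m(v)=1-(1-v/P)^r$ on $[0,P]$, with $r>1$. This function is increasing and concave, so $\omega(v)=m(v)/v$, extended continuously to $0$, is a rule. By concavity,

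$$\nu(\lambda)=\max_{0\le s\le1}(\lambda Ps-s^r),$$

which is a constant multiple of $\lambda^{r/(r-1)}$ for small $\lambda$. Then (13) gives $\sigma=\Theta(T^{(r-1)/(3r-1)})$. This exponent ranges over $(0,1/3)$. □

**Remark 4.** The floored $L_p$ rule $\omega(v)=a\max\{v,C\}^{p-2}$ falls under cases 1, 2 and 3 for $1<p\le2$, $p=1$ and $0<p<1$ respectively. The way in which the LASSO is smoothed also matters. The rule $\omega(v)=a/(v+C)$, of the type used in [6], has $m'(v)\ge aC/(P+C)^2$. It therefore has logarithmic regret with a single step per trial, with a constant that depends on $C$.

## 7. Conclusions

The logarithmic bounds stated for CIRR and OSLOG do not hold, even when every weight stays between $1/2$ and $3/2$. Under that restriction, for fixed $n\ge2$ and small $a$, their worst-case regret is of order $T^{1/3}$.

For weights confined to a box, the regret of every rule considered here is determined, up to constants, by the single function $\nu$. With one step per trial, convex penalties realise every exponent in $(0,1/3]$, and the LASSO attains the largest. Every non-convex penalty has exponent $1/2$, so no rule has an exponent strictly between $1/3$ and $1/2$.

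Two questions remain. Our bounds for the original algorithms differ by a factor of order $\min\{2^n,\ln(aT/Y^2)\}$, and we do not know whether it is needed in high dimension. The upper bounds also grow polynomially in $1/C$, so the right rate for a floor that shrinks with $T$ is still to be found.

## References

[1] W. Jamil, A. Bouchachia, Competitive regularised regression, Neurocomputing 390 (2020). Theorem numbers refer to the authors' manuscript.

[2] V. Vovk, Competitive on-line statistics, International Statistical Review 69 (2) (2001) 213–248.

[3] K. S. Azoury, M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Machine Learning 43 (3) (2001) 211–246.

[4] R. Tibshirani, Regression shrinkage and selection via the lasso, Journal of the Royal Statistical Society B 58 (1) (1996) 267–288.

[5] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, Journal of the American Statistical Association 96 (456) (2001) 1348–1360.

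[6] D. R. Hunter, R. Li, Variable selection using MM algorithms, Annals of Statistics 33 (4) (2005) 1617–1642.

[7] B. Rajaratnam, S. Roberts, D. Sparks, O. Dalal, Lasso regression: estimation and shrinkage via the limit of Gibbs sampling, Journal of the Royal Statistical Society B 78 (1) (2016) 153–174.

[8] A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, SIAM Journal on Optimization 25 (1) (2015) 185–209.

[9] D. Straszak, N. K. Vishnoi, IRLS and slime mold: equivalence and convergence, arXiv:1601.02712.

[10] E. Chouzenoux, J.-C. Pesquet, A stochastic majorize-minimize subspace algorithm for online penalized least squares estimation, arXiv:1512.08722.

[11] J. Mairal, Stochastic majorization-minimization algorithms for large-scale optimization, in: Advances in Neural Information Processing Systems, 2013.

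[12] Z. Mhammedi, A. Rakhlin, Damped online Newton step for portfolio selection, arXiv:2202.07574.

[13] Z. Mhammedi, K. Gatmiry, Quasi-Newton steps for efficient online exp-concave optimization, arXiv:2211.01357.

[14] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[15] E. E. Leamer, G. Chamberlain, A Bayesian interpretation of pretesting, Journal of the Royal Statistical Society B 38 (1) (1976) 85–94.
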